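# The Badoiu-Clarkson Rate Is Nearly Optimal for Deterministic Furthest-Point Algorithms with Subquadratic Memory, up to $d^{5/4-o(1)}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ furthest-point queries, the Badoiu-Clarkson algorithm locates the center of the smallest ball enclosing a point set in $\mathbb R^d$ with relative error at most $1/\sqrt t$. Martinetz, Madany Mamlouk and Mota proposed the bound $\sqrt{2d}/t$, which is known to fail for this algorithm. We show that, for large $d$, it fails for every deterministic algorithm that sees the points only through such queries and keeps at most $d^2/\mathrm{polylog}(d)$ bits between them. For these algorithms the worst-case error remains $1/\sqrt t$, up to logarithmic factors, for all $t\le d^{5/4}/\mathrm{polylog}(d)$.

The same construction determines, up to logarithmic factors, the deterministic memory-query tradeoff of Lipschitz convex optimization for precisions $d^{-5/8}\le\epsilon\le d^{-1/2}$. In this range about $1/\epsilon^2$ queries are necessary until the memory is nearly quadratic, and then about $d$ queries suffice.

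**Key words:** computational geometry, smallest enclosing ball, memory-query tradeoffs, convex optimization

## 1. Introduction

Given a finite set $S\subset\mathbb R^d$, the smallest enclosing ball (SEB) problem asks for the center $c$ and the radius $R$ of the smallest ball containing $S$. The algorithm of Badoiu and Clarkson [1] stores one vector, moves it repeatedly towards the furthest point of $S$, and is within $R/\sqrt t$ of $c$ after $t$ steps.

Martinetz, Madany Mamlouk and Mota [11] showed that the error is at most $uR/t$, with $u$ depending on $S$, and conjectured $u\le\sqrt{2d}$. This would mean that a method with very little memory speeds up once $t$ exceeds the dimension. Binder and Martinetz [2] found that $u$ is unbounded for $d\ge3$. Their examples concern one iteration rule and leave open whether another easy rule has the conjectured rate. Cutting-plane methods do speed up after about $d$ steps, but they store about $d^2$ numbers.

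Woodworth and Srebro [15] asked for the exact tradeoff between memory and queries for deterministic convex optimization with precision $\epsilon$. They noted that quadratic memory might be needed for any improvement on the $1/\epsilon^2$ queries of gradient descent.

The first superlinear query bounds under a memory restriction are due to Marsden et al. [10], and they were strengthened in [4, 5, 12]. For example, deterministic algorithms with $d^{2-\delta}$ bits need about $d^{1+\delta/3}$ queries for $\epsilon=d^{-4}$ [4]. To our knowledge, no earlier bound for convex optimization matches $1/\epsilon^2$ at a precision polynomially below $d^{-1/2}$.

The closest result is Blanchard's [3] for feasibility problems; see also [16]. It gives nearly $1/\epsilon^2$ queries for nearly linear memory, with an exponent that tends to zero as the memory approaches $d^2$. There the oracle may return any separating hyperplane, so the bound does not transfer to furthest points or subgradients.

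We prove a matching bound, up to logarithmic factors, for exact furthest points and memory almost $d^2$. It holds for deterministic algorithms and up to almost $d^{5/4}$ steps. The results are asymptotic, and the powers of the logarithm have not been optimized.

## 2. Furthest-point algorithms

A deterministic *furthest-point algorithm with $M$ bits* has the following form:

1. it has a state $\mu_t\in\{0,1\}^M$, with $\mu_1$ fixed;
2. at step $t$, it computes a guess $c_t\in\mathbb R^d$ from $t$ and $\mu_t$, and receives the point of $S$ furthest from $c_t$;
3. it computes $\mu_{t+1}$ from $t$, $\mu_t$ and this point.

The computations are arbitrary and may depend on $d$ and on the planned number of steps. We regard $S$ as a list and break ties in favor of the earliest point. The output after $t$ steps is $\hat c=c_{t+1}$, and $\hat R$ is the radius of the smallest ball around $\hat c$ containing $S$.

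For points in the unit ball, the Badoiu-Clarkson algorithm has this form with $M=O(d\log(dt))$, since rounding each iterate with error $\delta$ adds at most $t\delta$ to its error bound. Related iterations reach relative radius error $O(1/t)$ [7].

Throughout, $\ell=\ln d$, and $d$ exceeds a sufficiently large absolute constant.

**Theorem 1** *Let $M\le d^2/\ell^{31}$ and $1\le t\le d^{5/4}/\ell^{45}$. For every deterministic furthest-point algorithm with $M$ bits, each of the inequalities*

$$|\hat c-c|\ge\frac1{\ell^{18}\sqrt t}\qquad\text{and}\qquad \hat R-R\ge\frac1{\ell^{35}\,t}\tag{1}$$

*holds after $t$ steps for some list of at most $t+3$ unit vectors in $\mathbb R^d$.*

Since $R\le1$, the relative errors are at least as large. For the largest admissible $t$, the center error exceeds $\sqrt{2d}/t$ by a factor $d^{1/8-o(1)}$. Theorem 1 rests on the following statement.

**Theorem 2** *Let $M\le d^2/\ell^{31}$, $1\le T\le d^{5/4}/\ell^{44}$ and $\gamma=1/(\ell^{17}\sqrt T)$. For every deterministic furthest-point algorithm with $M$ bits there are unit vectors $x_1,\dots,x_T,x_*,a$ such that*

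*(i) the first $T$ answers are the same on $S=(x_1,\dots,x_T)$ and on $S'=(x_1,\dots,x_T,x_*,-x_*)$;*

*(ii) the guesses of this run satisfy $x_t\cdot c_t\le0$ for all $t\le T$;*

*(iii) $x_t\cdot a\ge\gamma$ for all $t\le T$.*

**Proof of Theorem 1** Take $T=t+1$. The center for $S'$ is the origin. The center for $S$ lies in the convex hull of $S$, so by (iii) its length is at least $\gamma$. The common output is at distance at least $\gamma/2$ from one of them.

On $S$ we have $|x_s-\gamma a|^2\le1-\gamma^2$ for all $s$, while $\hat R\ge|c_T-x_T|\ge1$ by (ii). Hence $\hat R-R\ge\gamma^2/2$. Both bounds in (1) follow. ∎

Among unit vectors, the furthest from $c_t$ is the one with the smallest inner product with $c_t$. For $T\le d/3$, Theorem 2 is therefore the classical argument of Nemirovski and Yudin [13]. Choose $x_t$ orthogonal to $c_1,\dots,c_t,x_1,\dots,x_{t-1}$, and answer with the furthest of $x_1,\dots,x_t$. Take $x_*$ orthogonal to all guesses and $a=T^{-1/2}\sum_t x_t$. This gives $x_t\cdot a=1/\sqrt T$ for any amount of memory. From now on, $T>d/3$.

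### 2.1. Construction of the points

A new point can no longer be orthogonal to all earlier guesses. Instead, we tilt a random point away from the current guess by slightly more than $1/\sqrt d$. A later random point can then overtake it only if it is tilted in nearly the same direction, so orthogonality is needed only for such pairs. Directions that attract many guesses are removed.

The steps are grouped into stages. The points of a stage share a small component, the *key*, which lies in a hidden subspace, and the sum of the keys gives $a$. The tilt can cancel this component only if the algorithm finds the key, which is where memory matters. Hidden subspaces were used for memory bounds in [10], and adaptive constructions in stages in [3, 4].

Set

$$r=\lfloor d/\ell^8\rfloor,\quad q=\lfloor d/\ell^{32}\rfloor,\quad D=\lfloor d^{3/4}\rfloor,\quad \tau=d^{-1/3},\quad\rho=\ell^{-3}.\tag{2}$$

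Each stage has $q$ steps, except that the last may be shorter. The number $K$ of stages satisfies

$$K\le 2T/q\le d^{1/4}/\ell^{11}.\tag{3}$$

Steps of earlier stages are called *old*. We write $P_V$ for the orthogonal projection onto $V$. The symbol $[\,\cdot\,]$ rounds every entry to the nearest element of $d^{-20}\mathbb Z\cap[-d,d]$, so a rounded entry takes $O(\ell)$ bits. All choices, such as that of an orthonormal basis of a subspace, are made by fixed rules that depend only on the objects named.

We keep a list of *retired* vectors, initially empty, with span $N$. Every step $s$ produces a vector $z_s$ of length $1$ or $0$. To *thin* a set $I$ of steps with threshold $m$ means the following: as long as some unit vector $p\perp N$ has $p\cdot z_s\ge1/2$ for more than $m$ steps $s\in I$, retire $[p]$.

Draw a uniformly random $r$-dimensional subspace $L\subset\mathbb R^d$ once and for all.

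**Start of stage $j$.** Thin the old steps with threshold $d^{1/4}$, and then fix

$$H=N^\perp,\qquad L_j=L\cap H,\qquad E=H\cap L_j^\perp .$$

For each old step $i$, let the columns of $B_i$ be an orthonormal basis of

$$\mathrm{span}\{P_Hz_s:\ s\text{ old},\ P_Hz_s\cdot P_Hz_i\ge1/2\}.$$

Because of the thinning, $B_i$ has at most $d^{1/4}$ columns. Draw $v\sim\mathcal N(0,P_H/r)$. The key is $w_j=P_{L_j}v$.

**Step $t$ of stage $j$.**

1. Thin the earlier steps of this stage with threshold $\sqrt d$, and call the resulting span $N_t$. Let $z_t$ be $P_{N_t^\perp}c_t$ scaled to length one, or $0$ if this projection vanishes.

2. Call a step $s\le t$ *close* if $z_s\cdot z_t\ge0.9$. Let the columns of $X$ be an orthonormal basis of the span of $N_t\cap H$ and of the $z_s$ for the close steps of this stage. If there is a close old step, the first one, $i$, is the *anchor*, and $B=B_i$. Otherwise $B$ is empty. Put $Y=(X\ \ B)$.

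3. Draw $\xi_t\sim\mathcal N(0,P_E)$ and a $d\times D$ matrix $\Xi_t$ with independent $\mathcal N(0,P_H/D)$ columns. Put $y_t=w_j+\xi_t$ and $u_t=y_t-v$, and compute
$$A=\big(\Xi_t^{\top}X\ \ \ [\Xi_t^{\top}B]\big),\qquad b=\begin{pmatrix}X^{\top}y_t\\ [B^{\top}u_t]\end{pmatrix},\tag{4}$$
$$e=\Xi_tA(A^{\top}A+\tau^2I)^{-1}b,\qquad g_t=(I-XX^{\top})(y_t-e).\tag{5}$$
If $Y$ is empty, $e=0$. Note that $g_t$ is orthogonal to $N_t$ and to $z_t$. If $g_t=0$, replace it by a unit vector with these two properties.

4. With $\beta_t=(3-j/K-t/T)\,\ell^2/\sqrt d$, put
$$x_t'=-\beta_tz_t+\sqrt{1-\beta_t^2|z_t|^2}\;\frac{g_t}{|g_t|}.\tag{6}$$
Let $x_t$ be $P_{N_t^\perp}[x_t']$ scaled to length one. Then $x_t\perp N_t$ and $|x_t-x_t'|\le d^{-19}$.

5. Answer with the earliest of $x_1,\dots,x_t$ that is furthest from $c_t$.

**End of stage $j$.** Retire $[w_j/|w_j|]$.

Formula (5) approximately removes from $y_t$ its components along the columns of $Y$. It uses $B$ only through at most $(D+1)d^{1/4}\le2d$ rounded numbers, which is what Lemma 4 will need.

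**Lemma 1** *At most $2q$ vectors are ever retired. At every step, $Y$ has at most $2\sqrt d$ columns, and $P_Hz_s$ lies in the column span of $B$ for each close old step $s$.*

**Proof** Retiring $[p]$ during a thinning enlarges $N$ by an orthogonal unit vector within $d^{-19}$ of $p$. This lowers $\sum_{s\in I}|P_{N^\perp}z_s|^2$ by at least $m/5$. Each term starts at no more than $1$ and never increases.

Hence the thinnings of old steps retire at most $5T/d^{1/4}\le q$ vectors in total, and the thinnings inside one stage retire at most $5q/\sqrt d$. Including the keys, the total is at most $q+K(5q/\sqrt d+1)\le2q$. The number of columns of $Y$ is at most $5q/\sqrt d+\sqrt d+1+d^{1/4}\le2\sqrt d$.

Let $s$ be close and old, and let $i$ be the anchor. Splitting $P_Hz_s$ and $P_Hz_i$ along the unit vector $z_t\in H$ gives $P_Hz_s\cdot P_Hz_i\ge0.81-0.19>1/2$. ∎

### 2.2. Bounds for a single step

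We use three standard tail bounds.

- A $\chi^2$ variable with $k$ degrees of freedom exceeds $k+2\sqrt{kx}+2x$, or falls below $k-2\sqrt{kx}$, each with probability at most $e^{-x}$ [9].
- For $k\le k'$, the singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt{k'}$, except with probability $2e^{-x^2/2}$ [8].
- A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $x$ with probability at most $e^{-kx^2/2}$.

*With high probability* will mean with probability $1-d^{-\omega(1)}$, so polynomially many such events hold together.

For a step of stage $j$, put $Q=(Y^{\top}Y+\tau^2I)^{-1/2}$. Since $\|Y\|^2\le2$,

$$\|YQ\|\le1,\qquad\|Q\|\le1/\tau,\qquad\|Q^{-1}\|\le2.\tag{7}$$

We say that the step *exposes the key* if $|QY^{\top}w_j|>\rho$. If it does not, then $|X^{\top}w_j|\le2\rho$.

**Lemma 2** *With high probability, every stage $j$ satisfies*

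$$0.9\le|w_j|^2\le1.1,\qquad|v|^2\le4\ell^8,\qquad|B_i^{\top}v|\le\tau\ \text{ for all old }i,\tag{8}$$

*and each of its steps $t$ satisfies*

*a) $|g_t-y_t|=O(d^{3/8})$ and $\sqrt d/2\le|g_t|\le2\sqrt d$;*

*b) $|g_t\cdot z_s|=O(\ell)$ for all $s<t$;*

*c) $|g_t\cdot z_s|=O(\ell\tau)$ for all close old $s$;*

*d) $g_t\cdot w_j\ge0.8$, unless the step exposes the key.*

**Proof** Given the past, $r|w_j|^2$, $r|v|^2$ and $r|B_i^{\top}v|^2$ are $\chi^2$ variables. Their degrees of freedom are between $r-2q$ and $r$, at most $d$, and at most $d^{1/4}$, respectively. This gives (8).

Fix a step, drop the indices $t$ and $j$, and condition on everything drawn before $\xi$ and $\Xi$. This fixes $Y$ and $z_1,\dots,z_t$. Assume (8). All estimates below hold with high probability.

Put $\Gamma=\Xi\Xi^{\top}$. The singular value bound gives $\|\Xi\|=O(d^{1/8})$. For a fixed $p\in H$, it also gives

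$$|p'\cdot(\Gamma-I)p''|=O(d^{-1/8})\,|p'||p''|\tag{9}$$

for all $p',p''$ in the span of $p$ and the columns of $Y$, because this span has dimension $O(\sqrt d)$. In particular $\|A\|=O(1)$. Moreover, $|y|=(1+o(1))\sqrt d$ and $|b|=O(\sqrt d)$.

The rounding in (4) changes $A$ and $b$ by at most $d^{-19}$ in norm. As the inverse in (5) has norm at most $\tau^{-2}$, it changes $e$ by less than $d^{-10}$. This is negligible in a)–d), so we calculate with

$$A=\Xi^{\top}Y,\qquad b=Y^{\top}y-\Delta,\qquad\Delta=\begin{pmatrix}0\\B^{\top}v\end{pmatrix},\qquad|\Delta|\le\tau .$$

We have $Q(A^{\top}A+\tau^2I)Q=I+QY^{\top}(\Gamma-I)YQ$. By (7) and (9), the inverse $C$ of this matrix has norm at most $2$. With $\eta=CQb$, formula (5) gives

$$e=\Gamma YQ\eta,\qquad Y^{\top}(y-e)=\Delta+\tau^2Q\eta.\tag{10}$$

Given $\Xi$, the vector $\eta$ is Gaussian. Its mean $C(QY^{\top}w-Q\Delta)$ has length $O(1)$, and its covariance is at most $4I$. Thus $|\eta|=O(d^{1/4})$, and its inner product with any vector determined by $\Xi$ and the past is $O(\ell)$ times the length of that vector. Together with (9), this yields, for each fixed $p\in H$,

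$$|p\cdot e|=O(\ell)\big(|QY^{\top}p|+d^{-1/8}|p|\big).\tag{11}$$

a) By (9) and (10), $|e|\le\|\Xi\|\,|\Xi^{\top}YQ\eta|=O(d^{3/8})$ and $|X^{\top}(y-e)|\le\tau+\tau|\eta|\le1$. Both claims follow.

b) For $p=(I-XX^{\top})P_Hz_s$ we have $|p|\le1$ and $g\cdot z_s=p\cdot(y-e)$. Here $p\cdot y=O(\ell)$, and $p\cdot e=O(\ell)$ by (11).

c) By Lemma 1, the same $p$ now equals $Y\alpha$ for some $\alpha$ with $|\alpha|\le\sqrt2$. By (10), $p\cdot(y-e)=\alpha\cdot\Delta+\tau^2(Q\alpha)\cdot\eta=O(\ell\tau)$.

d) Take $p=(I-XX^{\top})w$. If the key is not exposed, then $|p-w|\le2\rho$ and $|QY^{\top}p|\le3\rho$. Since $w\cdot\xi=0$,

$$g\cdot w=|p|^2+(p-w)\cdot\xi-p\cdot e\ge0.9-O(\ell\rho)\ge0.8.\qquad∎$$

### 2.3. On exposing a key

Put $h=d/\ell^{15}$. We first show that a fixed rule is very unlikely to predict projections onto a random subspace, even for a tiny fraction of inputs. The failure probability is small enough for a union bound over all memory states. Testing a rule on many independent inputs is a familiar way to handle such stored information; see, e.g., [6].

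**Lemma 3** *Fix a subspace $H\subset\mathbb R^d$ of codimension at most $2q$, and let $P$ be the projection onto $L\cap H$. Given $L$, let $u=(u_1,\dots,u_q)$ be independent $\mathcal N(0,P_H-P)$ vectors, and let $v\sim\mathcal N(0,P_H/r)$ be independent of $L$ and $u$. For a fixed measurable map $\Psi$ with $|\Psi|\le2$, put*

$$\pi=\Pr\big(\Psi(u,v)\cdot Pv\ge\rho/2\ \big|\ L,u\big).$$

*Then $\Pr(\pi>e^{-h/2})\le e^{-h^2/7}$.*

**Proof** Take $J=\lfloor h/3\rfloor$ independent copies $v_1,\dots,v_J$ of $v$. Then $\mathbb E\,\pi^J$ is the probability that the inequality defining $\pi$ holds for all of them.

Condition on $u$ and on $v_k,Pv_k$ for $k<i$, and let $W$ be the span of these vectors. It has dimension at most $h$ and is invariant under $P$. The conditional law of $L\cap H$ is invariant under the orthogonal maps of $H$ that fix $W$ pointwise. So on $H'=H\cap W^\perp$, which has dimension $(1-o(1))d$, the map $P$ projects onto a uniformly random subspace of dimension at most $r$.

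Write $v_i=P_Wv_i+v'$. Then

$$Pv'=\theta v'+\sqrt{\theta(1-\theta)}\,|v'|\,\zeta .$$

Given $v_i$, the vector $\zeta$ is uniform on the unit sphere of $H'\cap v'^\perp$. The number $\theta$ is distributed as the sum of at most $r$ squared coordinates of a uniform unit vector of $H'$. By the tail bounds, each of

$$|P_Wv_i|^2\le\frac{5h}r,\qquad|v'|^2\le\frac{2d}r,\qquad\theta\le\frac{2r}d,\qquad\Psi(u,v_i)\cdot\zeta\le4\sqrt{\frac hd}$$

fails with probability at most $e^{-h}$. When all four hold,

$$\Psi(u,v_i)\cdot Pv_i\le2\sqrt{5h/r}+4\sqrt{2r/d}+8\sqrt{h/d}=O(\ell^{-7/2})<\rho/2 .$$

Therefore $\mathbb E\,\pi^J\le(4e^{-h})^J$. Markov's inequality gives $\Pr(\pi>e^{-h/2})\le(4e^{-h/2})^J\le e^{-h^2/7}$. ∎

The answers also carry information from earlier stages, because they depend on old guesses and may be old points. We handle this by separating the indices of the old objects that are used from their contents, as in cell sampling for data structures [14].

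**Lemma 4** *With high probability, no step exposes its key.*

**Proof** Fix a stage $j$. Let $\mathcal B$ be the event that $|v|^2\le4\ell^8$ and some step of this stage exposes the key. By (8), it suffices to show $\Pr(\mathcal B)\le e^{-\Omega(h)}$.

*Change of measure.* The stage is determined by its past (including $L$), by $v$, and by the $u_t$ and $\Xi_t$, since $y_t=v+u_t$. Given the past and $v$, the $u_t$ are independent Gaussians with covariance $P_E$ and mean $w_j-v\in E$.

Let $\Pr_0$ be the law obtained by changing this mean to zero. For given past and $v$, the density of $\Pr$ with respect to $\Pr_0$ has second moment at most $\exp(q|v|^2)$. By the Cauchy-Schwarz inequality,

$$\Pr(\mathcal B)\le e^{2q\ell^8}\,{\Pr}_0(\mathcal B)^{1/2}.\tag{12}$$

Under $\Pr_0$ we can write $v=P_H\bar v$, $u_t=P_E\bar u_t$ and $\Xi_t=P_H\bar\Xi_t$. The barred variables are isotropic Gaussians, independent of each other and of the past.

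*Indices.* Suppose that $\mathcal B$ occurs, and consider the first exposing step. For its matrices put $\alpha=Q^2Y^{\top}w_j/|QY^{\top}w_j|$. By (7),

$$|\alpha|\le1/\tau,\qquad|Y\alpha|\le1,\qquad Y\alpha\cdot w_j>\rho.\tag{13}$$

Let the string $\sigma$ contain the number of this step, the vector $[\alpha]$, and the indices of all anchors and answers of the stage up to this step. There are $2^{O(q\ell)}$ possible strings $\sigma$.

*Contents.* For every possible $\sigma$, let the string $Z(\sigma)$ contain:

- the state of the algorithm at the start of the stage, and the retired list that defines $H$;
- $[\Xi_t^{\top}B_i]$ and $[B_i^{\top}u_t]$, whenever $\sigma$ names $i$ as the anchor of step $t$;
- $[x_s']$ and the length of the retired list that defines $N_s$, whenever $\sigma$ names an old point $x_s$ as an answer;
- $[B_i]$ for the anchor $i$ of the last step in $\sigma$, if there is one.

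For fixed $\sigma$, the string $Z(\sigma)$ does not depend on $\bar v$. By Lemma 1, the pair $(\sigma,Z(\sigma))$ has length

$$M+O(qd\ell)=O(d^2/\ell^{31})=o(h^2).\tag{14}$$

*Replay.* From $\sigma$, $Z(\sigma)$, $v$ and the $u_t,\Xi_t$, the stage can be replayed exactly up to the exposing step, without knowledge of $L$. Indeed, the current state gives $c_t$. The retired list and the earlier steps of the stage give $N_t$, $z_t$ and $X$. The rounded blocks of (4) are in $Z(\sigma)$, so $g_t$ and $x_t$ can be computed. The answer named by $\sigma$ is either a point already computed or an old point described in $Z(\sigma)$, and it gives the next state.

At the last step, output $\Psi=(X\ \ [B])\,[\alpha]$. On $\mathcal B$, with the true $\sigma$, this vector is within $d^{-17}$ of $Y\alpha$. By (13), $|\Psi|\le2$ and $\Psi\cdot w_j\ge\rho/2$.

*Union bounds.* For an arbitrary pair $(\sigma,Z)$ of the length in (14), the replay defines a subspace $H$ and a map $\Psi_{\sigma,Z}(u,v)$. We discard malformed pairs, and let the map be $0$ if the replay fails or its output is longer than $2$. Given the $\bar\Xi_t$, Lemma 3 applies to each pair, with $u$ and $v$ formed from the barred variables and the subspace $H$ of that pair.

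By (14), except with probability $2^{o(h^2)}e^{-h^2/7}$, all pairs have $\pi\le e^{-h/2}$. This event does not depend on $\bar v$. When it holds, fix everything except $\bar v$ and sum over the pairs $(\sigma,Z(\sigma))$. We obtain

$${\Pr}_0(\mathcal B)\le2^{o(h^2)}e^{-h^2/7}+2^{O(q\ell)}e^{-h/2}\le e^{-h/3}.$$

Since $q\ell^8=o(h)$, inequality (12) gives $\Pr(\mathcal B)\le e^{-h/7}$. ∎

### 2.4. Proof of Theorem 2

By Lemmas 2 and 4, with high probability (8) and a)–d) hold throughout and no key is exposed. We show that (i)–(iii) then hold with high probability. In particular, suitable points exist.

*The answers are correct.* Let $s<t$ and $z_s\ne0$. By (6) and a),

$$x_s\cdot z_s\le-\beta_s+d^{-19},\qquad x_t\cdot z_s\ge-\beta_t\,z_t\cdot z_s-\frac{2|g_t\cdot z_s|}{\sqrt d}-d^{-19}.$$

We claim that $x_t\cdot z_s>x_s\cdot z_s$. There are three cases.

1) Step $s$ is not close at step $t$. Then $\beta_s-\beta_t\,z_t\cdot z_s\ge0.1\,\ell^2/\sqrt d$, while $|g_t\cdot z_s|=O(\ell)$ by b).

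2) Step $s$ is close and in the same stage. Then $g_t\cdot z_s=0$ and $\beta_s-\beta_t\ge\ell^2/(T\sqrt d)>d^{-2}$.

3) Step $s$ is close and old. Then $\beta_s-\beta_t\ge\ell^2/(K\sqrt d)$, while $|g_t\cdot z_s|=O(\ell\tau)=o(1/K)$ by c) and (3).

This proves the claim. Both $x_s$ and $x_t$ are orthogonal to $N_s$, so

$$x_s\cdot c_s\le0\qquad\text{and}\qquad x_t\cdot c_s\ge x_s\cdot c_s\quad\text{for all }t>s.\tag{15}$$

If $z_s=0$, these inner products vanish and (15) still holds. Thus no later point changes the answer given at step $s$. The constructed run is the run on $S$, and (ii) holds.

As in the test sets of [11], we use an antipodal pair to fix the ball. Let $x_*$ be a uniform unit vector orthogonal to the final $N$. With high probability $|x_*\cdot z_s|\le\ell/\sqrt d$ for all $s$. Then $\pm x_*\cdot c_s\ge x_s\cdot c_s$ for all $s$, which gives (i).

*The points lie in a cap.* Let $t$ be a step of stage $j$. Since its key is not exposed, $|z_t\cdot w_j|\le2\rho$. By (6), a) and d),

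$$x_t\cdot w_j\ge\frac{0.39-O(\ell^2\rho)}{\sqrt d}\ge\frac1{3\sqrt d}.\tag{16}$$

For $i<j$, the vector $[w_i/|w_i|]$ has been retired. Hence $x_t\cdot w_i$ and $w_j\cdot w_i$ are both $O(d^{-19})$.

For $i>j$, given the past of stage $i$, the number $x_t\cdot w_i$ is a centered Gaussian with variance $|P_{L_i}x_t|^2/r\le|P_{L_j}x_t|^2/r$. As $\xi_t\perp L_j$, statement a) gives $|P_{L_j}x_t|=O(d^{-1/8})$. Multiplying the conditional moment generating functions and using (3), we find that with high probability

$$\Big|\sum_{i>j}x_t\cdot w_i\Big|\le\ell\sqrt{K/r}\;|P_{L_j}x_t|=O\Big(\frac1{\sqrt{\ell d}}\Big).\tag{17}$$

The sum $\bar w=w_1+\dots+w_K$ therefore satisfies $x_t\cdot\bar w\ge1/(4\sqrt d)$ for all $t$, and $|\bar w|^2\le2K$. Since $Kd\le4T\ell^{32}$, the unit vector $a=\bar w/|\bar w|$ has

$$x_t\cdot a\ge\frac1{4\sqrt{2Kd}}\ge\frac1{12\,\ell^{16}\sqrt T}\ge\gamma .$$

This is (iii). ∎

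## 3. Consequences for convex optimization

Consider convex $1$-Lipschitz functions on $\mathbb R^d$ with a minimizer in the unit ball. A query returns the value and a subgradient. Following [15], let $\mathcal T(d,M,\epsilon)$ be the least number of queries with which a deterministic algorithm, keeping $M$ bits between queries, finds an $\epsilon$-optimal point for every such function and every valid choice of subgradients.

**Theorem 3** *For $M\le d^2/\ell^{31}$ and $0<\epsilon\le d^{-1/2}$,*

$$\mathcal T(d,M,\epsilon)\ge\frac{\min\{\epsilon^{-2},\,d^{5/4}\}}{\ell^{45}}.\tag{18}$$

**Proof** Suppose that an algorithm makes $t$ queries, with $t$ below the right-hand side. Turn it into a furthest-point algorithm as follows: when the guess $c_s$ receives the point $x$, pass on the value $-x\cdot c_s$ and the subgradient $-x$. Apply Theorem 2 with $T=t+1$, so that $\gamma>\epsilon$, and put

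$$F(p)=\max\{-\gamma,\,-x_1\cdot p,\,\dots,\,-x_T\cdot p\}.$$

This function is convex and $1$-Lipschitz. By (iii), it attains its minimum $-\gamma$ at the unit vector $a$. By (ii), $F(c_s)\ge0$ for all $s\le T$. So the values and subgradients passed on are valid for $F$, and the output $c_T$ is not $\epsilon$-optimal. ∎

Gradient descent uses $O(\epsilon^{-2})$ queries and $O(d\log(1/\epsilon))$ bits. The center of mass method uses $O(d\log(1/\epsilon))$ queries and $O(d^2\log^2(1/\epsilon))$ bits [15]. For $\epsilon\le d^{-1/2}$, the orthogonal construction of Section 2 shows that $\Omega(d)$ queries are needed with any amount of memory.

Hence there is an absolute constant $C_0$ such that, for $d^{-5/8}\le\epsilon\le d^{-1/2}$,

$$\mathcal T(d,M,\epsilon)=\begin{cases}\tilde\Theta(\epsilon^{-2}),& C_0\,d\ell\le M\le d^2/\ell^{31},\\[2pt] \tilde\Theta(d),& M\ge C_0\,d^2\ell^2,\end{cases}\tag{19}$$

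where $\tilde\Theta$ hides powers of $\ell$. For this range of precisions, (19) answers Question 1 of [15] up to logarithmic factors in queries and memory.

## 4. Summary

For deterministic furthest-point algorithms with at most $d^2/\mathrm{polylog}(d)$ bits, the Badoiu-Clarkson bound $1/\sqrt t$ is optimal up to logarithmic factors for all $t\le d^{5/4}/\mathrm{polylog}(d)$. In high dimension, no such algorithm has the rate $\sqrt{2d}/t$ proposed in [11]. For deterministic convex optimization with $d^{-5/8}\le\epsilon\le d^{-1/2}$, a polynomial improvement on gradient descent requires nearly the memory of a cutting-plane method.

The construction reacts to the guesses of the algorithm, so it makes no claim about randomized algorithms. It also does not apply to methods that read the points directly. The exponent $5/4$ comes from our choice of parameters, and we do not claim that it is the largest possible.
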